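\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Optimal Settling Times of Speed-Limited Dynamical Systems for
Generalized Inverse Mixed Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized inverse mixed variational inequality problem asks for a point
$\bar w$ with $-h(\bar w)\in\partial g(F(\bar w))$. Predefined-time dynamical
systems reach $\bar w$ as early as desired by raising a gain. We determine how
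fast the variable $w$ must then move. Let $(F,h)$ be a Lipschitz, strongly
monotone couple with condition number $\kappa$, and let $\chi$ be the
condition number of $h$. Consider all methods, randomized ones included, that
observe the operators along their trajectory and move $w$ at most at unit
speed. For $\kappa\ge(4\chi)^8$ and finite dimension
$d\ge(\chi\ln\kappa)^5$, the least worst-case settling time from distance $R$
has order
\[
R\sqrt{\chi\ln\kappa},\qquad
R\min\{\sqrt\chi\,\ln\kappa,\ \chi\sqrt{\ln\kappa}\},\qquad
R\chi\sqrt{\ln\kappa},
\]
according as $h$ is a strongly monotone gradient, strongly monotone, or only
bi-Lipschitz. The first two orders are attained by explicit differential
equations that use only operator values and a proximal map, need no smallness
condition, and also work in $\ell_2$. The third is attained by a randomized
method that uses only the same information, with a constant independent of
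$d$. This last result has no analogue in $\ell_2$: there, no such method has
a finite worst-case settling time, even when $F=h$ is a nearly isometric
bijection.
\end{abstract}

\section{Introduction}

Throughout, $H$ is $\R^d$ or $\ell_2$, with inner product $\ip\cdot\cdot$ and
norm $\|\cdot\|$. Let $\Omega\subset H$ be nonempty, closed and convex, let
$g$ be proper, convex and lower semicontinuous on $\Omega$, and let
$F,h:H\to H$. The \emph{generalized inverse mixed variational inequality
problem} (GIMVIP) is to find $\bar w\in H$ with
\begin{equation}\label{gimvip}
F(\bar w)\in\Omega,\qquad
\ip{h(\bar w)}{v-F(\bar w)}+g(v)-g(F(\bar w))\ge0\quad\forall v\in\Omega .
\end{equation}
The choice $F=I$ gives a mixed variational inequality, and $h=I$ gives an
inverse one. Our subject is what happens when neither operator is the
identity.

Tangkhawiwetkul \cite{JIT} solved \eqref{gimvip} by the flow of its natural
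residual $\Xi=F-\prox_g(F-h)$. Tran \cite{Tran} introduced state-dependent
gains,
\begin{equation}\label{tran}
\dot w=-\tau(w)\,\Xi(w),
\end{equation}
to obtain finite-time, fixed-time and predefined-time stability in the sense
of \cite{BB,Pol,ST}. Higher-order flows appear in \cite{Tran2,Tran3}. The
hypotheses of \cite{Tran} include smallness conditions that keep $F$ and $h$
close to the identity. That paper closes by asking for weaker hypotheses and
for an extension to infinite dimension. Monotone couples are treated without
smallness conditions in \cite{LDT}, but through resolvents, which require an
inversion at each step.

A scalar gain changes only the parametrization of a trajectory. Once one
settling time is achieved, any other can be obtained by moving faster.
However, in inverse problems $w$ is a control, such as a toll or a price, that
must be applied before the response $F(w)$ is seen, and its rate of change is
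limited. The substantive question is therefore: \emph{what speed is needed to
solve \eqref{gimvip} within a prescribed time?} Equivalently, how long must
the trajectory be?

Trajectory lengths have been studied for particular flows. Manselli and Pucci
\cite{MP} bounded the length of steepest descent curves in terms of the
dimension. Gupta, Balakrishnan and Ramdas \cite{GBR} found the order
$\min\{\sqrt d,\sqrt{\ln\kappa}\}$ for gradient flows of convex quadratics.
Nested convex body chasing \cite{FL,BKLLS} measures the movement needed to
follow shrinking convex sets. For \eqref{gimvip}, the sets of remaining
candidates are convex in the variable $h(w)$, whereas movement is paid for in
$w$. Abdel Aal \emph{et al.}\ \cite{AAC} derive lower bounds on arrival times
from a speed constraint and the distance to the target. These do not account
for the motion needed to locate an unknown target.

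We answer the question up to absolute constants for three classes of problems,
defined in Section~\ref{sec:pre}. The table gives the least worst-case
settling time at unit speed from unit distance. Here $\chi$ and $\kappa$ are
the condition numbers of $h$ and of the couple, $\kappa\ge(4\chi)^8$, and
$d\ge(\chi\ln\kappa)^5$.
\begin{center}
\begin{tabular}{lll}
\toprule
Assumption on $h$ & In $\R^d$ & In $\ell_2$\\
\midrule
(P) strongly monotone gradient & $\sqrt{\chi\ln\kappa}$ & the same\\
(M) strongly monotone &
$\min\{\sqrt\chi\ln\kappa,\ \chi\sqrt{\ln\kappa}\}$ & the same\\
(C) bi-Lipschitz and onto & $\chi\sqrt{\ln\kappa}$ & infinite\\
\bottomrule
\end{tabular}
\end{center}
The table refers to methods that use operator values and succeed with
probability at least $2/3$. Randomization is used only in the upper bound for
(C). The finite lower bounds also hold for methods that see the operators on a
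neighborhood of their trajectory, such as Newton flows. To meet a predefined
time $T_d$ from distance $R$, the necessary and sufficient speed is, up to a
constant, the entry times $R/T_d$.

For $\chi=1$ the order is the one found in \cite{GBR} for quadratic gradient
flows. The contribution here is the dependence on the second operator, and it
answers both questions of \cite{Tran}. The smallness conditions can be
dropped in every dimension. The monotonicity of $h$ can also be dropped in
every $\R^d$, at a cost independent of $d$, but not in $\ell_2$.

Our systems build on anchored flows and their energy functions
\cite{BCN,SPR}. We add a proportional--integral feedback in $w$, which
produces the factor $\sqrt\chi$ when $h$ has no potential. The lower bounds
start from the chains of \cite{NY} with randomly hidden directions as in
\cite{CDHS}. We compose them with maps $h$ that keep every link expensive
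while bringing the end of the chain back near its start. The two results for
(C) use Dorronsoro's affine approximation theorem \cite{Dor} and an idea of
Ives and Preiss \cite{IP}.

Section~\ref{sec:pre} fixes the model and proves an energy estimate.
Section~\ref{sec:up} analyzes the new systems, and Section~\ref{sec:low}
proves the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:hilbert} treat
(C) in $\R^d$ and in $\ell_2$. Section~\ref{sec:ex} gives two examples, and
Section~\ref{sec:end} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notions and auxiliary results}

We extend $g$ by $+\infty$ outside $\Omega$, so that \eqref{gimvip} reads
$-h(\bar w)\in\partial g(F(\bar w))$. For two arbitrary points, $\Delta$
denotes the difference of the corresponding values. Fix positive constants
$\lambda,\alpha,\beta,\mu$.
\begin{itemize}
\item[(C)] $\lambda\|\Delta w\|\le\|\Delta h\|\le\alpha\|\Delta w\|$,
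\ $\|\Delta F\|\le\beta\|\Delta w\|$, and
$\ip{\Delta F}{\Delta h}\ge\mu\|\Delta w\|^2$.
\item[(M)] (C) holds and $\ip{\Delta h}{\Delta w}\ge\lambda\|\Delta w\|^2$.
\item[(P)] (M) holds and $h=\nabla\psi$ for some function $\psi$.
\end{itemize}
The condition numbers are
\[
\chi=\alpha/\lambda\ge1,\qquad \kappa=\alpha\beta/\mu\ge1 .
\]
Assumption (M) is part (i) of Assumption (A) in \cite{Tran}, together with
Lipschitz continuity. The map $h$ is onto under (M), by \cite{BC}. It is also
onto under (C) in $\R^d$, where its range is closed and, by invariance of
domain, open.

Put $\gamma=\beta^2/\mu$ and $m=1/(2\kappa^2)$, and define the scaled residual
\[
G(w)=\gamma^{-1}\big[F(w)-\prox_{\gamma g}(F(w)-\gamma h(w))\big].
\]

\begin{lemma}\label{lem:A}
Let (C) hold with $h$ onto. Then $A=G\circ h^{-1}$ is $2$-Lipschitz and
$m$-strongly monotone. It has a unique zero $\bar u$, and
$\bar w=h^{-1}(\bar u)$ is the unique solution of \eqref{gimvip}.
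\end{lemma}

\begin{proof}
We have $G-h=\gamma^{-1}(I-\prox_{\gamma g})(F-\gamma h)$, and
$I-\prox_{\gamma g}$ is nonexpansive \cite{BC}. Hence
\[
\|\Delta G-\Delta h\|^2
\le\|\Delta h\|^2+\frac{\beta^2-2\gamma\mu}{\gamma^2}\|\Delta w\|^2
\le(1-\kappa^{-2})\|\Delta h\|^2 .
\]
So $I-A$ is a contraction with constant at most $1-m$, which gives the claims
about $A$. Finally, $G(w)=0$ if and only if $-h(w)\in\partial g(F(w))$.
\end{proof}

\subsection{Methods and settling times}

A method knows $H$, $\Omega$, $g$, the initial point $w_0$, a radius $R$, the
class (C), (M) or (P), and its four constants.

\begin{definition}
A \emph{method} assigns to each couple $(F,h)$ of the class a $1$-Lipschitz
curve $w:[0,\infty)\to H$ with $w(0)=w_0$.
\begin{itemize}
\item It is \emph{local} if every couple of the class that agrees with $(F,h)$
on a neighborhood of $w([0,t])$ receives the same curve on $[0,t]$.
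\item It is \emph{value-based} if agreement on $w([0,t])$ itself suffices.
\end{itemize}
A \emph{randomized} method also depends on a random seed, and its curve is
assumed measurable in the seed and the couple. A method \emph{settles within}
$L$ if, whenever $h$ is onto and $\|w_0-\bar w\|\le R$, with probability at
least $2/3$ we have $w(t)=\bar w$ for all $t\ge LR$.
\end{definition}

Value-based methods are local. The definition allows any order, any number of
auxiliary states, switching and delays. Only the speed of $w$ is limited.
Running a method at speed $V$ turns its settling time $LR$ into $LR/V$.

\subsection{A nominal dynamical system}

For the upper bounds we divide $h$ and $g$ by $\lambda$, so that $\lambda=1$
and $\alpha=\chi$. Set
\[
S=6\ln(10\chi\kappa),\qquad K=e^{3S},\qquad u_0=h(w_0).
\]
Primes denote derivatives in a nominal time $s$. All our methods follow an
equation
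\begin{equation}\label{nominal}
z'=u_0-z-q-e^s\big(A(z)+r\big),\qquad z(0)=u_0,\quad q(0)=0,
\end{equation}
where $z$ is a target for $h(w)$, $q$ is a feedback signal, and $r$ is a
tracking error. Lipschitz curves in $H$ are differentiable almost everywhere,
and differential relations are meant in that sense.

\begin{lemma}\label{lem:energy}
Let (C) hold with $\lambda=1$, $h$ onto and $\|w_0-\bar w\|\le1$. Let
$z,q\in C^1$ and a continuous $r$ satisfy \eqref{nominal} on $[0,S]$. Put
\[
\xi=z-\bar u,\qquad X=\max\{\chi,\ \max\|z'\|,\ \max\|\xi\|\}.
\]
Suppose that $\|r\|\le2X/K$, that $\|q'\|\le2\chi X$, and that some function
$J\ge0$ satisfies
\begin{equation}\label{passive}
\mathcal I(s):=\int_0^s\ip{q'}{z'+\xi}\ \ge\ J(s)-2\chi X-\frac{X^2}{1000},
\qquad 0\le s\le S .
\end{equation}
Then $X\le49\chi$, \ $J(S)\le256\chi^2$, and $\|\xi(S)\|\le1/(40\kappa^2)$.
\end{lemma}

\begin{proof}
Write $a=A(z)$ and $y=u_0-\bar u-q-e^sa$. By \eqref{nominal},
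$y=z'+\xi+e^sr$. Consider
\[
E=\tfrac12\|y\|^2+e^s\ip a\xi\ \ge\ \tfrac12\|y\|^2+me^s\|\xi\|^2 .
\]
Since $y'=-q'-(e^sa)'$,
\begin{align*}
E'&=\ip{y'}{z'+\xi+e^sr}+\ip{(e^sa)'}{\xi}+e^s\ip a{z'}\\
&=-\ip{q'}{z'+\xi}-e^s\ip{a'}{z'}+e^s\ip{y'}r .
\end{align*}
Monotonicity of $A$ gives $\ip{a'}{z'}\ge0$. Also
$\|y'\|\le2\chi X+4e^SX\le5e^SX$, so the last term integrates to at most
$10e^{-S}X^2\le X^2/1000$. Finally,
\[
E(0)=\tfrac12\|\xi(0)\|^2+\tfrac12\|a(0)\|^2\le\tfrac52\chi^2
\le\tfrac52\chi X .
\]
Therefore
\begin{equation}\label{EJ}
E(s)+J(s)\le\tfrac92\chi X+X^2/500 .
\end{equation}
In particular $\|y\|\le3\sqrt{\chi X}+X/15$, so
\[
\|\xi'+\xi\|=\|y-e^sr\|\le B:=3\sqrt{\chi X}+X/14 .
\]
As $\|\xi(0)\|\le\chi\le B$, we obtain $\|\xi\|\le B$ and $\|z'\|\le2B$.
Hence $X\le2B$, that is, $X\le49\chi$. The right side of \eqref{EJ} is then
at most $256\chi^2$. This bounds $J(S)$ and gives
$\|\xi(S)\|\le23\chi\kappa e^{-S/2}\le1/(40\kappa^2)$.
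\end{proof}

\section{Finite-time convergence analysis}\label{sec:up}

Assume (M) with $\lambda=1$. Starting from $w(0)=w_0$ and $z(0)=u_0$, consider
\begin{equation}\label{system}
w'=K\big(z-h(w)\big),\qquad
z'=\begin{cases}
u_0-z-q-e^sG(w),& s<S,\\
-G(w),& s\ge S,
\end{cases}
\end{equation}
with one of the signals
\[
q_P=\chi(w-w_0),\qquad
q_M=\frac\chi S\Big(w-w_0+\int_0^s(w-w_0)\Big),\qquad
q_C=z-u_0 .
\]
Regard the clock $s$ and the integral in $q_M$ as additional states, frozen
once $s=S$. The \emph{speed-limited system}, in real time $t$, is obtained by
multiplying every right-hand side by the gain
\begin{equation}\label{gain}
\tau=\frac VN,\qquad N=K\|z-h(w)\|+\frac{\|G(w)\|}{\chi S},
\end{equation}
with $\tau=0$ when $N=0$. It requires neither $R$ nor the inverse of any
operator.

\begin{theorem}\label{thm:up}
Let $H$ be $\R^d$ or $\ell_2$, and let $\chi,\kappa\ge1$. The speed-limited
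system satisfies $\|\dot w\|\le V$, and $w(t)=\bar w$ for all
$t\ge50\Lambda\|w_0-\bar w\|/V$, where
\[
\Lambda=\begin{cases}
\sqrt{\chi S}&\text{under (P), with }q=q_P,\\
S\sqrt\chi&\text{under (M), with }q=q_M,\\
\chi\sqrt S&\text{under (M), with }q=q_C.
\end{cases}
\]
For $V=1$ it is a deterministic value-based method.
\end{theorem}

\begin{proof}
The case $w_0=\bar w$ is trivial. Otherwise translate and dilate so that
$w_0=0$ and $\|\bar w\|=1$. In each of its two phases, \eqref{system} is
globally Lipschitz in the state, so it has a unique solution on $[0,\infty)$.

\emph{Step 1: tracking.} Let $p=z-h(w)=w'/K$ and $r=G(w)-A(z)$. Then
$\|r\|\le2\|p\|$. From $p'=z'-(h(w))'$ and
$\ip{w'}{(h(w))'}\ge\|w'\|^2$ we get
\begin{equation}\label{track}
\|p\|'\le\|z'\|-K\|p\|,\qquad
\int_0^s\ip{w'}{z'}\ge\int_0^s\|w'\|^2+\frac K2\|p(s)\|^2 .
\end{equation}
On $[0,S]$, with $X$ as in Lemma~\ref{lem:energy}, it follows that
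$\|p\|\le X/K$, $\|w'\|\le X$ and $\|w\|\le SX$. Thus $\|r\|\le2X/K$, and
$\|q'\|\le2\chi X$ for all three signals.

\emph{Step 2: the feedback.} We verify \eqref{passive} with
$J(s)=\eta\int_0^s\|w'\|^2$, where $\eta=1,\ \chi,\ \chi/S$ for
$q_C,\ q_P,\ q_M$, respectively.

For $q_C$,
\begin{equation}\label{qC}
\mathcal I(s)=\int_0^s\|z'\|^2+\tfrac12\|\xi(s)\|^2-\tfrac12\|\xi(0)\|^2
\ge\int_0^s\|z'\|^2-\tfrac12\chi^2 .
\end{equation}
By \eqref{track} and the Cauchy--Schwarz inequality,
$\int_0^s\|z'\|^2\ge\int_0^s\|w'\|^2$.

For $q_P$, let $\Psi(w)=\psi(w)-\psi(\bar w)-\ip{\bar u}{w-\bar w}$. Then
$\Psi\ge0$, $\Psi(0)\le\chi/2$, and $\ip{w'}\xi=(\Psi(w))'+K\|p\|^2$. Hence
$\mathcal I(s)\ge\chi\int_0^s\|w'\|^2-\chi^2/2$.

For $q_M$, we have $q'=\eta(w'+w)$ and
\[
\ip{w'+w}{z'+\xi}=\ip{w'}{z'}+\ip w\xi'+\ip w\xi .
\]
Strong monotonicity of $h$ gives
\[
\ip w\xi=\ip{w-\bar w}{h(w)-\bar u}+\ip{w-\bar w}p+\ip{\bar w}\xi
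\ge-\tfrac14\|p\|^2-X .
\]
Since $w(0)=0$ and $\eta(1+S)\le2\chi$, we obtain
$\mathcal I(s)\ge J(s)-2\chi X-\chi X^2/(2K^2)$.

Lemma~\ref{lem:energy} therefore applies in each case, and
\[
\int_0^S\|w'\|\le\big(256\,S\chi^2/\eta\big)^{1/2}=16\Lambda .
\]
Also $\|G(w)\|\le2\|\xi\|+2\|p\|\le99\chi$. Thus
$\int_0^SN\le16\Lambda+99$.

\emph{Step 3: the second phase.} For $s\ge S$ we have $z'=-A(z)-r$, so
\[
\|\xi\|'\le-m\|\xi\|+2\|p\|,\qquad \|p\|'\le2\|\xi\|-(K-2)\|p\| .
\]
As $mK\ge20$, the function $W=\|\xi\|+\frac m4\|p\|$ satisfies
\[
W'\le-\tfrac m8\big(\|\xi\|+K\|p\|\big)\le-\tfrac m{16}N .
\]
Hence $W\to0$ and $w\to\bar w$. Moreover,
$W(S)\le1/(40\kappa^2)+49\chi/K\le m/16$, so $\int_S^\infty N\le1$. Since
$\Lambda\ge3$,
\[
\int_0^\infty N\,ds\le16\Lambda+100\le50\Lambda .
\]

\emph{Step 4: real time.} Note that $N=0$ only when
$(w,z)=(\bar w,\bar u)$. Let $s^*\le\infty$ be the first zero of $N$. The
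speed-limited solution is the nominal one under the substitution
$t=V^{-1}\int_0^sN$ for $s<s^*$. It arrives at $(\bar w,\bar u)$ by time
$50\Lambda/V$ and then stays there. Its speed is $V\|w'\|/N\le V$. If another
couple has the same values on $w([0,t])$, the same state trajectory solves its
equations up to time $t$. By uniqueness, the method is value-based.
\end{proof}

\begin{remark}
The choice $V=50\Lambda R/T_d$ gives convergence within the predefined time
$T_d$ from every $w_0$ with $\|w_0-\bar w\|\le R$. The theorem concerns the
stated initialization of the auxiliary states, whose speed is not limited.
\end{remark}

\section{Lower bounds for predefined-time convergence}\label{sec:low}

We now show that these speeds cannot be improved. For $\kappa\ge(4\chi)^8$,
the number $S$ has order $\ln\kappa$.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let
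$\kappa\ge(4\chi)^8$, $\dim H\ge(\chi\ln\kappa)^5$, $\Omega=\{0\}$ and $g=0$.
If a randomized local method settles within $L$, then
\[
L\ge c\cdot\begin{cases}
\sqrt{\chi\ln\kappa}&\text{for the class (P)},\\
\min\{\sqrt\chi\ln\kappa,\ \chi\sqrt{\ln\kappa}\}&\text{for the class (M)},\\
\chi\sqrt{\ln\kappa}&\text{for the class (C)}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Here \eqref{gimvip} is the equation $F(\bar w)=0$. We may translate and dilate
$H$ and multiply $F$ and $h$ by positive numbers. So we take $w_0=0$, and only
the values of $\chi$ and $\kappa$ need to be matched. For $\chi<6$ all three
claims follow from the first, so assume $\chi\ge6$ in cases (M) and (C).

Let $\vartheta=1/(2\chi)$ in case (P), and $\vartheta=1/2$ otherwise. Put
\[
n=\Big\lfloor\frac{\ln\kappa}{8\vartheta}\Big\rfloor\ge2,\qquad
\nu=\frac\vartheta8,\qquad \theta=\frac1{16\chi}\le\nu,\qquad
\eps=\frac{2\chi^2}\kappa .
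\]
Let $\delta_j=1$ for $j<n$, and let $\delta_n=\delta$ equal $1$, $\sqrt\chi$,
$\sqrt n$ in cases (P), (M), (C). For orthonormal vectors $e_1,\dots,e_n$,
write $x_j=\ip w{e_j}$ and $u^*=\sum_j\delta_je_j$. In every case
$\|u^*\|^2\le\chi\ln\kappa$. For $1\le k<n$ define the open set
\[
U_k=\{w:\ |x_k|<2\nu,\ \ |x_l|<\theta\text{ for }k<l\le n\}.
\]

\emph{Step 1: the maps $h_k$.} We construct $h_1,\dots,h_n$ of the required
type, with common constants satisfying $\alpha/\lambda=\chi$. The map $h_k$
will depend only on $e_1,\dots,e_k$, and
\begin{equation}\label{hloc}
h_{k'}(w)=h_k(w),\qquad \ip{h_k(w)}{e_l}=x_l
\qquad(w\in U_k,\ k'>k,\ l\ge k).
\end{equation}
We also find $R$ with $\|h_n^{-1}(u^*)\|\le R$.

\emph{Case (P).} Let
\[
h_k(w)=w+(\chi-1)\sum_{j\le k}(x_j-\vartheta)_+e_j .
\]
This is a gradient with $\lambda=1$ and $\alpha=\chi$, and \eqref{hloc} is
clear. The point $h_n^{-1}(u^*)$ equals
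$\chi^{-1}(1+(\chi-1)\vartheta)u^*$, so we may take $R=3\vartheta\sqrt n$.

\emph{Case (M).} Let $v_j=e_{j-1}$ for $2\le j<n$, and
$v_n=\delta^{-1}e_{n-1}+(1-\delta^{-2})e_n$. These vectors are orthogonal and
have norm at most $1$. Hence
\[
T_k(u)=\sum_{j=2}^k\big(\ip u{e_j}-\theta\big)_+v_j
\]
is nonexpansive. Define $h_k=\big(I-(1-2/\chi)T_k\big)^{-1}$. If $u=h_k(w)$,
then $\|\Delta u-\Delta w\|\le(1-2/\chi)\|\Delta u\|$. This implies
$\ip{\Delta u}{\Delta w}\ge\frac12\|\Delta w\|^2$ and
$\|\Delta u\|\le\frac\chi2\|\Delta w\|$, so $\lambda=1/2$ and
$\alpha=\chi/2$.

For $k<n$, the range of $T_k$ lies in the span of $e_1,\dots,e_{k-1}$. So
$u=h_k(w)$ has $\ip u{e_l}=x_l$ for $l\ge k$. If $w\in U_k$, it follows that
$T_{k'}(u)=T_k(u)$, which proves \eqref{hloc}. Finally,
$T_n(u^*)=u^*-e_n/\delta-\theta\sum_jv_j$, so
\[
\|h_n^{-1}(u^*)\|\le\frac1\delta+\theta\sqrt n+\frac2\chi\|u^*\|
\le R:=3\Big(\frac1{\sqrt\chi}+\frac{\sqrt n}\chi\Big).
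\]

\emph{Case (C).} Let $h_k=I$ for $k<n$, and
\[
h_n(w)=w+\varphi(x_n)\,u^*/\delta,\qquad
\varphi(x)=\tfrac\chi9(x-\theta)_+ .
\]
Then \eqref{hloc} holds. Since $\|u^*\|\le\sqrt2\,\delta$, the map $h_n$ is
$\chi/3$-Lipschitz. The $e_n$-component of $\Delta h_n$ is
$\Delta x_n+\Delta\varphi$, a sum of two terms of the same sign. Hence
$|\Delta\varphi|\le\|\Delta h_n\|$ and
$\|\Delta w\|\le(1+\sqrt2)\|\Delta h_n\|$. So we may take $\lambda=1/3$ and
$\alpha=\chi/3$. Direct substitution gives
\[
h_n^{-1}(u^*)=\frac{9+\chi\theta/\delta}{9+\chi}\,u^*,
\]
and we may take $R=15\sqrt n/\chi$.

\emph{Step 2: the maps $F_k$.} With $\omega_j=(1-\vartheta)^j$, let
\[
\ell_j(u)=\omega_j\big(1-\ip u{e_j}/\delta_j\big),\qquad
f_k=\max\{0,\ell_1,\dots,\ell_k\},
\]
and define
\[
M_k(u)=u-\prox_{\nu f_k}\big((1-\eps)u\big),\qquad F_k=M_k\circ h_k .
\]
The map $M_k$ is $2$-Lipschitz and $\eps$-strongly monotone. So $(F_k,h_k)$
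belongs to the class with $\beta=2\alpha$ and $\mu=\eps\lambda^2$, and
$\alpha\beta/\mu=\kappa$.

All $\ell_j$ vanish at $u^*$, and $-\eps u^*=\nu\sum_j\pi_j\nabla\ell_j$ with
$\pi_j=\eps\delta_j^2/(\nu\omega_j)$. Since
$\omega_n\ge e^{-2\vartheta n}\ge\kappa^{-1/4}$,
\[
\sum_j\pi_j\le32\chi^4\kappa^{-3/4}\ln\kappa\le128\chi^4\kappa^{-1/2}\le1 .
\]
Thus $-\eps u^*\in\nu\,\partial f_n(u^*)$, that is, $M_n(u^*)=0$. The solution
for $(F_n,h_n)$ is therefore $\bar w=h_n^{-1}(u^*)$. By \eqref{hloc},
$\bar w\notin U_{n-1}$.

Next we show that
\begin{equation}\label{Floc}
(F_{k'},h_{k'})=(F_k,h_k)\quad\text{on }U_k\quad\text{for }k'>k .
\end{equation}
Let $w\in U_k$, $u=h_k(w)$ and $u^+=\prox_{\nu f_k}((1-\eps)u)$. As $f_k$ is
$1$-Lipschitz, $\|u^+-(1-\eps)u\|\le\nu$. By \eqref{hloc}, for $l>k$,
\[
\ell_l(u^+)\le\omega_k(1-\vartheta)(1+2\nu)\le\omega_k(1-3\nu)
\le\ell_k(u^+).
\]
So $f_{k'}(u^+)=f_k(u^+)$. Since $f_{k'}\ge f_k$ everywhere, $u^+$ is also the
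proximal point for $f_{k'}$. This proves \eqref{Floc}.

\emph{Step 3: hiding the directions.} Put $D=\chi\ln\kappa$. Choose
$e_1,\dots,e_n$ as a uniformly random orthonormal frame in a subspace of
finite dimension $d\ge D^5$. Let $w^k$ be the curve assigned to $(F_k,h_k)$,
with the same seed for all $k$. Consider the event
\[
\mathcal E:\qquad |\ip{w^k(t)}{e_l}|<\theta
\quad\text{for all }k<l\le n\text{ and }t\le n\nu .
\]
Given the seed and $e_1,\dots,e_k$, the curve $w^k$ is fixed, and $e_l$ is
uniform on the unit sphere of a $(d-k)$-dimensional space. We have $n\le D/4$
and $n\nu/\theta\le D/4$. For a fixed $t\le n\nu$, Chebyshev's inequality
gives
\[
\Pr\big(|\ip{w^k(t)}{e_l}|\ge\theta/2\big)
\le\frac{4(n\nu)^2}{\theta^2(d-n)}\le\frac{D^2}{2d}.
\]
Since $w^k$ is $1$-Lipschitz, it suffices to check the multiples of
$\theta/2$ in $[0,n\nu]$, of which there are at most $D$. A union bound gives
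$\Pr(\mathcal E)\ge31/32$.

On $\mathcal E$, we claim that $w^k([0,k\nu])\subset U_k$ for each $k<n$. For
$k=1$ this follows from $w_0=0$ and the speed limit. If it holds for $k-1$,
then locality and \eqref{Floc} give $w^k=w^{k-1}$ on $[0,(k-1)\nu]$. On that
interval $|\ip{w^k}{e_k}|<\theta$. By the speed limit,
$|\ip{w^k}{e_k}|<\theta+\nu\le2\nu$ on $[0,k\nu]$. The later coordinates are
controlled by $\mathcal E$, and the claim follows.

By locality again, $w^n((n-1)\nu)\in U_{n-1}$ on $\mathcal E$, so this point
is not $\bar w$. Hence for some fixed frame the method is not at $\bar w$ at
time $(n-1)\nu$, with probability at least $31/32$. Therefore
$L\ge(n-1)\nu/R\ge n\vartheta/(16R)$. In the three cases this is at least
\[
\frac{\sqrt n}{48},\qquad
\frac{\min\{n\sqrt\chi,\ \chi\sqrt n\}}{192},\qquad
\frac{\chi\sqrt n}{480}.
\]
Since $n\ge\ln\kappa/(16\vartheta)$, the theorem follows.
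\end{proof}

Part (ii) of Assumption (A) in \cite{Tran} also requires $F$ to be
$1/\beta$-cocoercive, that is,
$\ip{\Delta F}{\Delta w}\ge\|\Delta F\|^2/\beta$. For general $\Omega$, this
does not change the optimal order.

\begin{corollary}\label{cor:coco}
Let $\chi\ge6$, $\kappa\ge\chi^{12}$, $d\ge(\chi\ln\kappa)^5$,
$H=\R^d\times\R^d$, $\Omega=\{0\}\times\R^d$ and $g=0$. With a smaller
absolute constant, the lower bound for (M) remains valid for the subclass in
which $F$ is $1/\beta$-cocoercive.
\end{corollary}

\begin{proof}
Put $\chi_0=\chi/6$ and $\kappa_0=\kappa/(1521\chi_0^4)$. Then
$\kappa_0\ge\max\{(4\chi_0)^8,\sqrt\kappa\}$. Take the couples on $\R^d$ from
Theorem~\ref{thm:low} for $(\chi_0,\kappa_0)$, scaled so that $\lambda=1$,
$\alpha=\beta=\chi_0$ and $\mu=\chi_0^2/\kappa_0$. They satisfy $h(0)=0$.
For $w=(x,y)$ let $b=y-h(x)/\chi_0$, and define
\[
\tilde h(w)=\big(h(x),\,b\big),\qquad
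\tilde F(w)=\big(F(x)-4\chi_0^2b,\ 4\chi_0^3y\big).
\]
The map $\tilde h$ is $\frac12$-strongly monotone and $3\chi_0$-Lipschitz, and
$\tilde F$ is $13\chi_0^3$-Lipschitz. Using
$\|\Delta y\|\le\|\Delta b\|+\|\Delta x\|$, we find
\begin{align*}
\ip{\Delta\tilde F}{\Delta\tilde h}
&=\ip{\Delta F}{\Delta h}+4\chi_0^3\|\Delta b\|^2
\ge\tfrac\mu3\|\Delta w\|^2,\\
\ip{\Delta\tilde F}{\Delta w}
&\ge3\chi_0\|\Delta x\|^2-4\chi_0^2\|\Delta x\|\|\Delta y\|
+4\chi_0^3\|\Delta y\|^2\ge\chi_0\|\Delta w\|^2 .
\end{align*}
So $\tilde F$ is $1/\tilde\beta$-cocoercive with $\tilde\beta=169\chi_0^5$,
and the new condition numbers are $\chi$ and $\kappa$. Problem \eqref{gimvip}
becomes $b=0$, $F(x)=0$. Its solution $(\bar x,h(\bar x)/\chi_0)$ has norm at
most $\sqrt2\|\bar x\|$. The $x$-component of a local method for the new
couples is a local method for the old ones, so the proof of
Theorem~\ref{thm:low} applies to it.
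\end{proof}

\section{Discretization of the dynamical system without monotonicity}
\label{sec:disc}

Now let $H=\R^d$ and assume only (C), with $\lambda=1$. The first equation of
\eqref{system} may then be unstable. We replace it by finite-difference Newton
steps along a random segment, at a random scale.

\subsection{Steering the value of $h$}

Call a map $P$ \emph{$\delta$-flat at $(y,\varrho)$} if some matrix $B$
satisfies $\|P(y+x)-P(y)-Bx\|\le\delta\varrho$ for all $\|x\|\le\varrho$. The
next lemma is a standard form of Dorronsoro's theorem \cite{Dor}. We include
the short proof.

\begin{lemma}\label{lem:flat}
Let $P:\R^d\to\R^d$ be $1$-Lipschitz, and let $y$ be uniform in a ball of
radius at least $\varrho_0$. Then
\[
\sum_{j\ge0}\Pr\big(P\text{ is not $\delta$-flat at }(y,2^{-j}\varrho_0)\big)
\le C(d,\delta).
\]
\end{lemma}

\begin{proof}
Assume that the ball is the unit ball and that $P(0)=0$. A cutoff between the
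radii $2$ and $3$ makes $P$ compactly supported and $4$-Lipschitz. Let
$B_\varrho$ be the Gaussian average of $DP$ with Fourier multiplier
$e^{-\varrho^2\|\omega\|^2}$. For $\|x\|\le1$ put
\[
Z_\varrho(y,x)=\varrho^{-1}\big(P(y+\varrho x)-P(y)\big)-B_\varrho(y)x .
\]
Its Fourier transform in $y$ has norm at most
$3\min\{t,1/t\}\|\omega\|\|\hat P(\omega)\|$, where $t=\varrho\|\omega\|$. By
Plancherel's theorem, the sum of $\iint\|Z_\varrho\|^2\,dx\,dy$ over the
scales $\varrho=2^{-j}\varrho_0$ is bounded in terms of $d$. Moreover,
$Z_\varrho$ is $8$-Lipschitz in $x$. So wherever flatness fails,
$\int\|Z_\varrho\|^2dx$ is at least a positive number depending only on $d$
and $\delta$. Markov's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:steer}
Given the current point $w$, a target $b\in\R^d$ and $\eps>0$, there is a
randomized procedure, using finitely many values of $h$, that always ends at a
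point $w^+$ with $\|h(w^+)-b\|\le\eps$. Its polygonal path has expected length
at most $6\ell$, where $\ell=\|h(w)-b\|+\eps$.
\end{lemma}

\begin{proof}
Let $P=h^{-1}$, which is $1$-Lipschitz. Choose $Y$ uniformly in the ball of
radius $\eps/2$ about $b$, and put $y(t)=(1-t)h(w)+tY$. Independently choose
$j$ uniformly among $J$ consecutive integers starting at $j_0$, where $J$ and
$j_0$ are fixed below. Let $r=2^{-j}\ell$ and $y_i=y(i2^{-j})$.

For $i=1,\dots,2^j$ we move from a point $v$ with $\|h(v)-y_{i-1}\|\le r$ to a
point with the same property for $y_i$. The vector $x^*=P(y_i)-v$ satisfies
$\|x^*\|\le2r$.
\begin{enumerate}
\item Probe $h$ at distance $r/d$ from $v$ along each coordinate axis,
returning each time. Let $Q$ be the matrix of difference quotients.
\item If $x=Q^{-1}(y_i-h(v))$ exists and $\|x\|\le3r$, move to $v+x$. Accept
this point if $\|h(v+x)-y_i\|\le r$.
\item If no point has been accepted, search an $r/\chi$-net of the ball of
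radius $2r$ about $v$. The net contains an acceptable point.
\end{enumerate}
A step has length at most $5r$ without the search, and at most $C_1r$ with it,
where $C_1=C_1(d,\chi)\ge1$.

Let $\delta=1/(24\chi^2d^{3/2})$. Suppose that $P$ is $\delta$-flat at
$(y(t),3\chi r)$, with matrix $B$, for some $t\in[(i-1)2^{-j},i2^{-j}]$. This
ball contains $y_i$, $h(v)$ and all probed values. Hence
\[
\|I-BQ\|\le6\chi\delta d^{3/2}=\frac1{4\chi}.
\]
So $Q$ is invertible, and flatness also gives $\|x^*-BQx\|\le r/(4\chi)$. It
follows that $\|x-x^*\|\le(\|x\|+r)/(4\chi)$. This yields $\|x\|\le3r$ and
$\|x-x^*\|\le r/\chi$, so no search is needed.

The fraction of steps with a search is therefore at most the measure of the
set of $t\in[0,1]$ at which flatness fails. Put $t_0=1/(2C_1)$. For
$t\ge t_0$, the point $y(t)$ is uniform in a ball of radius at least
$t_0\eps/2$. Choose $j_0$ with $3\chi\ell2^{-j_0}\le t_0\eps/2$, and choose
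$J\ge2C_1C(d,\delta)$. By Lemma~\ref{lem:flat}, the expected fraction is at
most $t_0+C(d,\delta)/J\le1/C_1$. The expected length is at most
$5\ell+\ell$, and the final error is at most $r+\eps/2\le\eps$.
\end{proof}

\subsection{The forward Euler scheme}

\begin{theorem}\label{thm:C}
Let $H=\R^d$ and $\chi,\kappa\ge1$. For the class (C) there is a randomized
value-based method with expected settling time at most $204\chi\sqrt S\,R$
whenever $\|w_0-\bar w\|\le R$. In particular, it settles within
$612\chi\sqrt S$.
\end{theorem}

\begin{proof}
Dilate so that $R=1$. Let $z$ solve \eqref{nominal} with $q=q_C$ and $r=0$.
Inequality \eqref{qC} does not use monotonicity of $h$. So
Lemma~\ref{lem:energy} applies with $J(s)=\int_0^s\|z'\|^2$, and gives
\[
\int_0^S\|z'\|\le16\chi\sqrt S,\qquad \|z(S)-\bar u\|\le1/40 .
\]
For a step size $\theta$ with $S/\theta$ an integer, start from $z_0=u_0$ and
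set
\[
z_{k+1}=z_k+\theta\big(2(u_0-z_k)-e^{k\theta}G(w_k)\big),
\qquad 0\le k<S/\theta .
\]
Obtain $w_{k+1}$ from $w_k$ by Lemma~\ref{lem:steer}, with target $z_{k+1}$
and tolerance $\theta^2$. Then $\|G(w_k)-A(z_k)\|\le2\theta^2$ for every
outcome.

The vector field is $(2+2e^S)$-Lipschitz in $z$. Since $X\le49\chi$, the
derivative $z'$ is Lipschitz with a constant depending only on $\chi$ and
$\kappa$. The usual discrete Gronwall estimate for Euler's method gives
\[
\|z_k-z(k\theta)\|\le C\theta,\qquad
\|z_{k+1}-z_k\|\le\int_{k\theta}^{(k+1)\theta}\|z'\|+C\theta^2,
\]
with $C=C(\chi,\kappa)$. Fix $\theta=\theta(\chi,\kappa)$ so small that
$\sum_k(\|z_{k+1}-z_k\|+2\theta^2)\le17\chi\sqrt S$ and that the last iterate
satisfies $\|w-\bar w\|\le\|h(w)-\bar u\|\le1/2$.

One round thus halves the radius at an expected length of at most
$102\chi\sqrt S$. Repeat it with radii $2^{-i}$, and traverse the resulting
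path at unit speed. Its expected length is at most $204\chi\sqrt S$ and its
endpoint is $\bar w$, where the method stays. Markov's inequality gives the
last claim.
\end{proof}

\begin{remark}
Only the length is independent of $d$. The number of evaluations is very
large, and we make no claim of computational efficiency.
\end{remark}

\section{The infinite-dimensional case}\label{sec:hilbert}

Theorem~\ref{thm:C} has no analogue in $\ell_2$. Ives and Preiss \cite{IP}
constructed a Lipschitz isomorphism of $\ell_2$ whose G\^ateaux derivative at
one point is not onto. Following their idea, we make an isomorphism coincide
with the shift along a whole trajectory.

\begin{theorem}\label{thm:hilbert}
Let $H=\ell_2$, $\chi,\kappa>1$, $\Omega=\{0\}$ and $g=0$. For every
randomized value-based method for the class (C), every $T<\infty$ and every
$\eps>0$, there is a couple in the class, with $h$ onto and
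$\|w_0-\bar w\|=R$, such that
\[
\Pr\big(\|w(t)-\bar w\|\ge R/2\ \text{ for all }t\le T\big)\ge1-\eps .
\]
Up to scaling, $F=h$, and the distortion of $h$ can be taken arbitrarily close
to $1$.
\end{theorem}

\begin{proof}
Choose $b\in(1,2]$ with $b^2\le\chi$ and $b^4\le\kappa$. After scaling we may
assume $w_0=0$, $R=1$, $\alpha=\beta=b$, $\lambda=b/\chi$ and
$\mu=b^2/\kappa$. The class then contains every couple $(h,h)$ with
$b^{-1}\|\Delta w\|\le\|\Delta h\|\le b\|\Delta w\|$.

Let $(e_i)$ be the standard basis and $\Sigma e_i=e_{i+1}$ the shift. Let $w$
be the curve assigned to $F=h=\Sigma(\cdot)-e_1$. This couple satisfies (C),
although $h$ is not onto.

For $k\ge1$ choose $\eps_k>0$ with $\prod_k(1+\eps_k)\le b$, and put
$\varrho_k=2^{-k}e^{-\pi/\eps_k}$. Let $Q_n$ be the projection onto the
coordinates with index at least $n$. Each set $w([0,T])$ is compact, so
$\sup_{t\le T}\|Q_nw(t)\|\to0$ for every seed. Hence there are odd integers
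$1=n_0<n_1<\cdots$ such that, with probability at least $1-\eps$,
\[
w([0,T])\subset\mathcal K
:=\{x:\ \|Q_{n_k}x\|\le\varrho_k\text{ for all }k\ge1\}.
\]

Let $O_k$ be the cyclic shift
$e_{n_k}\mapsto e_{n_k+1}\mapsto\cdots\mapsto e_{n_{k+1}}\mapsto e_{n_k}$,
fixing the other basis vectors. Let $\Pi_k$ be the projection onto these
coordinates. The cycle has odd length, so $O_k=e^{B_k}$ for a skew operator
$B_k$ supported on the same coordinates, with $\|B_k\|\le\pi$. Let
$\varphi_k$ equal $1$ on $[0,\varrho_k]$, equal $0$ on $[2^{-k},\infty)$, and
be affine in $\ln t$ in between. Define
\[
\Psi_k(x)=\exp\big(\varphi_k(\|\Pi_kx\|)B_k\big)x .
\]
This map preserves $\|x\|$ and $\|\Pi_kx\|$, and its inverse is obtained by
replacing $B_k$ with $-B_k$. Since $\pi t|\varphi_k'(t)|\le\eps_k$, both maps
are $(1+\eps_k)$-Lipschitz. They move every point by at most $2^{1-k}$.
Therefore the compositions $O_0\circ\Psi_1\circ\cdots\circ\Psi_k$ and their
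inverses converge uniformly. The limit $\Phi$ is a norm-preserving bijection,
and $\Phi$ and $\Phi^{-1}$ are $b$-Lipschitz.

Let $x\in\mathcal K$. The operators $O_i$ with $i>j$ preserve
$\|Q_{n_j}x\|$, so in the composition each $\Psi_j$ acts as $O_j$. The product
$O_0O_1\cdots O_k$ is the cyclic shift of $e_1,\dots,e_{n_{k+1}}$, which
converges pointwise to $\Sigma$. Thus $\Phi=\Sigma$ on $\mathcal K$.

Now take $F=h=\Phi-e_1$. The solution $\bar w=\Phi^{-1}(e_1)$ has norm $1$.
On the event $w([0,T])\subset\mathcal K$, a value-based method produces the
same curve on $[0,T]$ as before. There
\[
\|w(t)-\bar w\|\ge b^{-1}\|\Sigma w(t)-e_1\|\ge1/2 .\qedhere
\]
\end{proof}

\section{Illustration}\label{sec:ex}

Two planar examples, both in closed form and with $g=0$, compare
\eqref{system} with \eqref{tran}.

\begin{example}
Let $\Omega=\R^2$ and $F=I$, and let $h$ be the rotation by
$\arccos(1/\chi)$. Then (M) holds with $\kappa=\chi$, and $\Xi=h$. For every
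positive gain, \eqref{tran} satisfies
$\frac d{dt}\|w\|=-\|\dot w\|/\chi$. Its trajectory has length exactly
$\chi\|w_0\|$. Theorem~\ref{thm:up} gives a length of at most
$300\sqrt\chi\,\ln(10\chi^2)\|w_0\|$, which is of smaller order as
$\chi\to\infty$.
\end{example}

\begin{example}
Let $\Omega=\{0\}$, and let $h$ and $F$ be the rotations by $\pi/3$ and
$2\pi/3$. Then (M) holds with $\chi=\kappa=2$, and $\Xi=F$. Now \eqref{tran}
satisfies $\frac d{dt}\|w\|=\|\dot w\|/2$, so it moves away from the solution
for every positive gain. By Theorem~\ref{thm:up}, the system
\eqref{system}--\eqref{gain} reaches the solution in finite time.
\end{example}

\section{Conclusion}\label{sec:end}

For $\kappa\ge(4\chi)^8$ and large dimension, we have found the least speed at
which GIMVIPs in each of three classes can be solved within a predefined time.
Up to logarithms, it grows like $\sqrt\chi$ when $h$ is strongly monotone and
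like $\chi$ when it is not. The first case needs no smallness condition and
extends to $\ell_2$. In the second, value-based methods have a dimension-free
bound in every $\R^d$ and no bound in $\ell_2$.

Several questions remain. We have not determined the optimal order in low
dimension, or when $\kappa$ is small relative to $\chi$. We do not know
whether randomization can be removed from Theorem~\ref{thm:C}. Our systems
also use large internal gains and exact observations, and the effect of noise
is open.

\end{document}
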